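# A Short Proof of the Ando–Zhang Bound for Learning from Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When several prediction problems share a hypothesis space, the cost of selecting that space can be divided among them. Ando and Zhang (2005) made this precise with a uniform convergence bound for bounded Lipschitz losses and $m$ tasks with $n$ independent examples each. Their proof rests on three outside results: McDiarmid's inequality, Rademacher symmetrization, and Dudley's entropy bound. We give a short, self-contained proof of the same theorem, under the same hypotheses and the usual measurability convention, and with the same confidence term. Each training example is viewed as a random choice among four candidates. One estimate for finite sets then yields both the entropy integral and the confidence term. No concentration inequality for the supremum is needed, and neither is a Rademacher complexity.

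## 1. Introduction

A basic question in multi-task learning is how much data is needed to identify a structure that several tasks have in common. Baxter (2000) studied this question with covering numbers. The main theorem of Ando and Zhang (2005, Theorem 4) gives an answer in the form of an entropy integral. For a bounded Lipschitz loss and $m$ independent samples of equal size, it bounds the average generalization gap, and the entropy of the shared parameter enters only after division by $m$. Related bounds for shared feature maps were later obtained by Maurer et al. (2016).

The original proof follows the standard two-stage route. First, McDiarmid's (1989) inequality, which is proved by a martingale argument, shows that the largest gap is close to its mean. Second, the mean is bounded by a Rademacher complexity, which is in turn bounded by Dudley's (1967) entropy integral for a product cover. Written out in full, this requires two separate exponential moment arguments, one for each stage.

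It is known that chaining can produce tail bounds without the first stage. Dirksen (2015) does this by truncating the chain at a level determined by the desired confidence. Audibert and Bousquet (2007) and Chu and Raginsky (2023) obtain high-probability chaining bounds with a ghost sample. However, the theorem of Ando and Zhang has a confidence term with coefficient exactly one, and it holds at every confidence level. Dirksen's tail bound has a larger constant and a restricted range of confidence levels. Moreover, applying Hoeffding's lemma conditionally on an ordinary double sample already gives the coefficient $\sqrt2$ for a single predictor.

This paper gives a one-stage proof that has neither loss. We draw four candidates for each training example instead of two, which brings the coefficient below one. The slack pays for the coarsest cover in the chain, so that this cover and all the links are handled by the same lemma. We then combine the levels by convexity, which averages their failure probabilities where a union bound would add them.

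The individual devices are not new. Enlarged ghost samples appear in Devroye (1982) and Catoni (2007). Our sampling scheme is that of Haghifam et al. (2020), who extended the two-candidate scheme of Steinke and Zakynthinou (2020) and observed that more candidates improve the constant in bounds on the expected gap. Chaining goes back to Kolmogorov and Dudley, and our stopping rule is a version of Dirksen's. The convexity step is used by Hoeffding (1963, Section 5), and it expresses the subadditivity of the entropic value-at-risk (Ahmadi-Javid, 2012). The product cover is the one used by Ando and Zhang, and we prove the variant we need. Our contribution is to combine these devices so that the whole theorem follows from Hoeffding's lemma, whose short proof is included.

Section 2 describes the problem and states the theorem. Section 3 contains the proof. Section 4 compares it with the original argument.

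## 2. The Joint Estimation Problem

This section fixes the setting, which is that of Appendix A of Ando and Zhang (2005).

### 2.1 Tasks with a shared hypothesis space

There are $m$ tasks. Task $\ell$ has a distribution $\mathcal D_\ell$ and a sample $S_\ell=\{(X_i^\ell,Y_i^\ell)\}_{i=1}^n$ drawn from it. All $mn$ examples are independent, and $S$ denotes the whole collection. For a loss $L$, the true and empirical risks of a real-valued predictor $g$ are

$$R_\ell(g)=\mathbf E_{(X,Y)\sim\mathcal D_\ell}L(g(X),Y),\qquad \hat R_\ell(g,S_\ell)=\frac1n\sum_{i=1}^nL(g(X_i^\ell),Y_i^\ell).$$

We are given nonempty hypothesis spaces $\mathcal H_\theta$, indexed by $\theta\in\Gamma$. A learner selects one $\theta$, and then one predictor in $\mathcal H_\theta$ for each task. Its possible outputs $f=(f_1,\dots,f_m)$ form the set $\mathcal F=\bigcup_\theta\mathcal H_\theta^m$. The quantity to be bounded is

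$$Q(S)=\sup_{f\in\mathcal F}\ \frac1m\sum_{\ell=1}^m\big(R_\ell(f_\ell)-\hat R_\ell(f_\ell,S_\ell)\big).$$

Like the original analysis, we take for granted that losses and suprema over $\mathcal F$ are measurable. Only the two suprema in (5) below are concerned.

### 2.2 Covering numbers and the main bound

**Definition 1** *For a set $T$ with a distance $d$, the covering number $\mathcal N(\epsilon,T,d)$ is the least size of a set of centers such that every $t\in T$ has a center $c$ with $d(c,t)\le\epsilon$.*

**Definition 2** *On $n$ given inputs $x_1,\dots,x_n$, the $\ell_2$ distance between predictors $g$ and $g'$ is $\big(\frac1n\sum_i|g(x_i)-g'(x_i)|^2\big)^{1/2}$. We write $\mathcal N_2(\epsilon,\mathcal H,n)$ for the supremum, over all choices of the inputs, of the covering number of $\mathcal H$ in this distance.*

**Definition 3** *The directed distance between two structural parameters is*

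$$d_\infty(\theta',\theta)=\sup_{g\in\mathcal H_\theta}\ \inf_{g'\in\mathcal H_{\theta'}}\ \sup_x|g(x)-g'(x)|.$$

The two kinds of covering numbers are combined in the joint entropy

$$\ln\mathcal N(\epsilon)=\sup_\theta\ln\mathcal N_2(\epsilon,\mathcal H_\theta,n)+\frac1m\ln\mathcal N(\epsilon,\Gamma,d_\infty).\tag{1}$$

**Theorem 4 (Ando and Zhang, 2005)** *Suppose that for all $g,g'\in\bigcup_\theta\mathcal H_\theta$ and all examples $(x,y)$ and $(x',y')$,*

$$|L(g(x),y)-L(g'(x),y)|\le\gamma|g(x)-g'(x)|,\qquad |L(g(x),y)-L(g(x'),y')|\le M.\tag{2}$$

*Then for every $\eta\in[0,1]$, with probability at least $1-\eta$,*

$$Q(S)\le\gamma C\inf_{\epsilon_0\ge0}\left[\epsilon_0+\int_{\epsilon_0}^\infty\sqrt{\frac{\ln\mathcal N(\epsilon)}{n}}\,d\epsilon\right]+M\sqrt{\frac{\ln(1/\eta)}{nm}},\tag{3}$$

*where $C$ is a universal constant. One may take $C=400$.*

The right side is read as $+\infty$ when $\eta=0$ or the infimum is infinite. Since $Q(S)$ is a supremum, (3) holds simultaneously for every $\hat\theta$ and all $\hat f_1,\dots,\hat f_m\in\mathcal H_{\hat\theta}$. In particular, it applies to joint empirical risk minimization. The factor $1/m$ in (1) is the benefit of learning the tasks together.

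## 3. Analysis with Four Candidates

**Proof of Theorem 4** The cases $\eta=0$ and $\eta=1$ are trivial, so let $0<\eta<1$. The numbers $t$ with $\mathbf P(Q(S)>t)\le\eta$ form a closed half-line. It is therefore enough to treat $\gamma,M>0$ and one fixed $\epsilon_0>0$ for which the integral is finite. The infimum and the boundary cases follow by taking limits. Put

$$\tau=\sqrt{\frac{\ln(1/\eta)}{mn}},\qquad \varphi(\epsilon)=\sqrt{\frac{32\ln\mathcal N(\epsilon)}{n}}.$$

### 3.1 Generating the sample

Draw a *table* of independent examples $(X_{\ell ij},Y_{\ell ij})\sim\mathcal D_\ell$, for $\ell\le m$, $i\le n$ and $j\le4$. Draw indices $J_{\ell i}$ uniformly from $\{1,2,3,4\}$, independently of each other and of the table. Use candidate $J_{\ell i}$ as the $i$-th training example of task $\ell$. This gives $S$ the required distribution. We write $\mathbf E_J$ for expectation over the indices alone.

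For a real array $w=(w_{\ell ij})$, define

$$G(w)=\frac1{mn}\sum_{\ell,i}\Big(\frac13\sum_{j\ne J_{\ell i}}w_{\ell ij}-w_{\ell iJ_{\ell i}}\Big),\qquad \|w\|^2=\frac1{mn}\sum_{\ell,i}\Big(\max_jw_{\ell ij}-\min_jw_{\ell ij}\Big)^2.$$

Thus $G$ is linear in $w$, and it compares the unused candidates with the selected ones. Each $f\in\mathcal F$ has a loss array $v(f)$ with entries $L(f_\ell(X_{\ell ij}),Y_{\ell ij})$. Let $V$ be the set of these arrays. The Cauchy–Schwarz inequality and (2) give, respectively,

$$|G(w)|\le\|w\|\quad\text{for all }w,\qquad \|v\|\le M\quad\text{for all }v\in V.\tag{4}$$

Given $S$ and $J$, the unused candidates of task $\ell$ still have distribution $\mathcal D_\ell$. Hence $\mathbf E[G(v(f))\mid S,J]=\frac1m\sum_\ell\big(R_\ell(f_\ell)-\hat R_\ell(f_\ell,S_\ell)\big)$ for each fixed $f$, and so

$$Q(S)\le\mathbf E[G^*\mid S,J],\qquad\text{where }G^*=\sup_{v\in V}G(v).\tag{5}$$

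### 3.2 Finite sets of arrays

The first lemma rounds $V$ to a finite set, and the second controls $G$ on any set of that size. In both, $\epsilon>0$ and $\mathcal N(\epsilon)<\infty$.

**Lemma 5** *For every table, there is a map $\pi:V\to V$ that takes at most $\mathcal N(\epsilon)^{4m}$ values and satisfies $\|v-\pi(v)\|\le17\gamma\epsilon$ for all $v\in V$.*

**Proof** Fix a smallest $\epsilon$-cover of $\Gamma$. For each of its centers $\theta'$ and each pair $(\ell,j)$, fix a smallest $\epsilon$-cover of $\mathcal H_{\theta'}$ in the $\ell_2$ distance on the $n$ inputs $(X_{\ell ij})_{i\le n}$.

Given $v\in V$, write $v=v(f)$ with $f\in\mathcal H_\theta^m$, and choose a center $\theta'$ with $d_\infty(\theta',\theta)\le\epsilon$. Each $f_\ell$ is uniformly within $2\epsilon$ of a member of $\mathcal H_{\theta'}$. On the inputs $(X_{\ell ij})_{i\le n}$, it is therefore within $\ell_2$ distance $3\epsilon$ of a center $c_{\ell j}$ of the corresponding cover. Label $v$ by $\theta'$ and these $4m$ centers. The number of labels is at most

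$$\mathcal N(\epsilon,\Gamma,d_\infty)\,\sup_\theta\mathcal N_2(\epsilon,\mathcal H_\theta,n)^{4m}\le\mathcal N(\epsilon)^{4m}.$$

If $w$ is the difference of two arrays with the same label, the triangle inequality and (2) give $\frac1n\sum_iw_{\ell ij}^2\le(6\gamma\epsilon)^2$ for every $(\ell,j)$. Since $(\max_ja_j-\min_ja_j)^2\le2\sum_ja_j^2$, we get $\|w\|^2\le8(6\gamma\epsilon)^2\le(17\gamma\epsilon)^2$. Let $\pi$ send all arrays with a given label to one of them. ∎

**Lemma 6** *Let $A$ be a nonempty set of at most $\mathcal N(\epsilon)^{4m}$ fixed arrays, each with $\|w\|\le r$, where $r>0$. Put $\rho=\max(\varphi(\epsilon),\tau)$ and $s=4r/(9mn\rho)$. Then*

$$\mathbf E_J\exp\left(\frac{\max_{w\in A}G(w)-r\rho}{s}\right)\le\eta.$$

**Proof** Hoeffding's lemma says that a centered variable $\xi$ with values in an interval of length $b$ satisfies $\ln\mathbf Ee^{\lambda\xi}\le\lambda^2b^2/8$. Indeed, the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $\xi$ under a reweighted distribution on the same interval, and so is at most $b^2/4$.

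The $(\ell,i)$ summand in the definition of $G(w)$ equals $\frac43\big(\frac14\sum_jw_{\ell ij}-w_{\ell iJ_{\ell i}}\big)$. These summands are independent and centered, and they have ranges of length $\frac43(\max_jw_{\ell ij}-\min_jw_{\ell ij})$. Hence, for $w\in A$,

$$\mathbf E_J\,e^{(G(w)-r\rho)/s}\le\exp\Big(\frac{2r^2}{9mns^2}-\frac{r\rho}s\Big)=\exp\Big(-\frac98mn\rho^2\Big).$$

Now sum over $A$. Since $\ln|A|\le4m\ln\mathcal N(\epsilon)\le\frac18mn\rho^2$, the total is at most $e^{-mn\rho^2}\le e^{-mn\tau^2}=\eta$. ∎

### 3.3 Combining the scales

Let $\epsilon_k=2^k\epsilon_0$. On $(\epsilon_0,\infty)$ the function $\varphi$ is nonincreasing and integrable, so it is finite and tends to zero. Let $K\ge1$ be the first index with $\varphi(\epsilon_K)\le\tau$.

Fix a table, and let $\pi_k$ be the map of Lemma 5 at scale $\epsilon_k$. Round each $v\in V$ repeatedly, setting $v_1=\pi_1(v)$ and $v_{k+1}=\pi_{k+1}(v_k)$. Then

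$$v=(v-v_1)+\sum_{k=1}^{K-1}(v_k-v_{k+1})+v_K.$$

Let $U_k=\max_{v\in V}G(v_k-v_{k+1})$ for $1\le k<K$, and let $U_K=\max_{v\in V}G(v_K)$. By (4), $G(v-v_1)\le17\gamma\epsilon_1$, so

$$G^*\le34\gamma\epsilon_0+\sum_{k=1}^KU_k.\tag{6}$$

The array in $U_k$ is determined by $v_k$, and so it takes at most $\mathcal N(\epsilon_k)^{4m}$ values. Apply Lemma 6 at scale $\epsilon_k$, with $r=17\gamma\epsilon_{k+1}$ for $k<K$ and $r=M$ for $k=K$. We obtain $\mathbf E_Je^{(U_k-t_k)/s_k}\le\eta$, where

$$t_k=17\gamma\epsilon_{k+1}\varphi(\epsilon_k)\quad(k<K),\qquad t_K=M\tau,$$

and the numbers $s_k>0$ do not depend on the table. Put $t=34\gamma\epsilon_0+\sum_kt_k$ and $s=\sum_ks_k$. By (6) and the convexity of the exponential,

$$\mathbf E_J\,e^{(G^*-t)/s}\le\sum_{k=1}^K\frac{s_k}s\,\mathbf E_J\,e^{(U_k-t_k)/s_k}\le\eta.$$

This holds for every table, with the same $t$ and $s$. Markov's inequality, followed by Jensen's inequality applied to (5), gives

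$$\mathbf P(Q(S)>t)\le\mathbf E\,e^{(Q(S)-t)/s}\le\mathbf E\,e^{(G^*-t)/s}\le\eta.$$

Finally, $\epsilon_{k+1}=4(\epsilon_k-\epsilon_{k-1})$ and $\varphi$ is nonincreasing, so

$$t\le34\gamma\epsilon_0+68\gamma\int_{\epsilon_0}^{\epsilon_{K-1}}\varphi(\epsilon)\,d\epsilon+M\tau.\tag{7}$$

Since $68\sqrt{32}<400$, this proves (3). ∎

## 4. Discussions

Both terms of (3) come from the quantity $\max(\varphi(\epsilon),\tau)$ in Lemma 6. At fine scales the entropy is the larger of the two, and the links add up to the integral. At the last scale the confidence parameter is the larger, and what remains costs $M\tau$. As a by-product, (7) shows that the integral in (3) may be restricted to those $\epsilon$ for which $32m\ln\mathcal N(\epsilon)>\ln(1/\eta)$.

The number of candidates is dictated by the confidence term. With $q$ candidates, Hoeffding's lemma bounds the deviation of a single loss array by $\frac{q}{q-1}\cdot\frac{M\tau}{\sqrt2}$. This first falls below $M\tau$ at $q=4$. In the exponent $\frac98mn\rho^2$ of Lemma 6, the amount $mn\rho^2$ pays for the confidence level, and the remaining $\frac18mn\rho^2$ pays for the cover.

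We have not optimized $C$, which the original statement leaves unspecified. We also note that the sharp form of McDiarmid's inequality would improve the last term of (3) by a factor of $\sqrt2$. Our argument gives that term as Ando and Zhang state it.

Figure 1 compares the two proofs. A product cover, a ghost sample and a chain occur in both, and here they are all written out. The concentration stage disappears, together with the intermediate quantities that connected it to the entropy bound.

| | original proof | this proof |
|---|---|---|
| concentration of the supremum | McDiarmid's inequality (cited) | not needed |
| expected supremum, Rademacher complexity | bounded in turn | not needed |
| exponential moment estimates | two, inside the cited results | one, Lemma 6 |
| removal of the true risk | symmetrization lemma (cited) | conditional expectation (5) |
| entropy integral | Dudley's bound (cited) | telescoping sum (6) |
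| covering of $\mathcal F$ | product cover | product cover, Lemma 5 |

Figure 1: The two-stage proof versus the one-stage proof
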